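\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tP}{\tilde{\Phi}}

\title{Optimal estimation of selected signal sizes in Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well one can estimate the means behind the $K$ absolutely largest of $n$ independent Gaussian observations. The means are fixed, and we assume neither sparsity nor a prior. We construct a single estimator with two properties. It has strictly smaller mean squared error than the raw observations, for every mean vector and every $K \geq 3$. It also comes within $(\log n + \max_i|\mu_i|)/K$, up to logarithms of this numerator and denominator, of the best permutation equivariant procedure, even one that knows the unordered list of true means. Both the domination and a comparison with the oracle Tweedie rule remain valid when $K$ is chosen after looking at the data.

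We then show that no estimator can guarantee an excess risk of smaller order than $\log(en/K)/K$. Thus, for means of size $O(\log n)$, about $\log n$ winners are necessary and sufficient for learning the optimal correction of the winner's curse. Finally, when $K$ and $n/K$ grow, the minimax risk is asymptotic to $2\rho\log(n/K)$, where $\rho \in (1/12, 1/8]$ is the minimax risk for estimating a bounded exponential rate from one observation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large scale study measures many effects and reports the few that look strongest. The standard model is
\begin{equation}\label{eq:model}
Y_i = \mu_i + Z_i, \qquad i = 1, \dots, n,
\end{equation}
with independent $Z_i \sim N(0,1)$ and a fixed, unknown $\mu \in \mathbb{R}^n$. We assume $n \geq 3$. Let $|Y|_{(1)} \geq \dots \geq |Y|_{(n)}$ be the ordered absolute values, put $|Y|_{(k)} = 0$ for $k > n$, and let $r(k)$ be the index of rank $k$. If the top $K$ effects are reported, an estimator $\delta$ should be judged by
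\[
\SSE_K(\delta) = \sum_{k=1}^K (\delta_{r(k)} - \mu_{r(k)})^2, \qquad R_K(\delta, \mu) = \frac{1}{K}E_\mu\,\SSE_K(\delta).
\]
The raw estimator $\delta = Y$ has risk $1$ when $K = n$. When $K$ is much smaller than $n$, its risk at $\mu = 0$ is about $2\log(n/K)$. This is the winner's curse.

\citet{RTT} used this partial mean squared error to compare nine estimators by simulation, including their own truncated Gaussian estimator. None of the feasible ones was best throughout, and an oracle with access to the true means did better than all of them. The authors point out that the theory available for the whole vector has little counterpart for $R_K$. For the whole vector we know that the raw estimator can be improved everywhere \citep{JS}, and that an oracle can be nearly matched \citep{JZ}. We ask whether the same is true among the winners, where the bias is largest and the data are scarcest.

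We take as benchmark the most that a symmetric procedure could achieve. Call $\delta$ \emph{equivariant} if permuting the data permutes the estimates in the same way, and let
\begin{equation}\label{eq:oracle}
R_K^*(\mu) = \inf\{R_K(\delta, \mu) : \delta \text{ equivariant}\}.
\end{equation}
The infimum is taken separately for each $\mu$ and $K$. So this oracle knows all the signal sizes, and lacks only their assignment to the observations. It is at least as good as every estimator in the comparison of \citet{RTT}, including their oracle. Write
\[
B = \max_i |\mu_i|, \qquad M_\mu = 2 + \log n + B.
\]
Our main result gives one estimator $\hat\mu$, not depending on $K$, such that for all $n$ and $\mu$,
\begin{align}
R_K(\hat\mu, \mu) &< R_K(Y, \mu) && \text{for every } K \geq 3, \label{eq:intro1}\\
R_K(\hat\mu, \mu) &\leq R_K^*(\mu) + C\,\frac{M_\mu \log^{16}(KM_\mu)}{K} && \text{for every } K \geq 1. \label{eq:intro2}
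\end{align}
For $B \leq 2\log n$ we show that the remainder in \eqref{eq:intro2} is optimal up to powers of $\log K$ and $\log\log n$. We also find the exact asymptotic minimax risk for $R_K$. The worst case risk of the raw estimator exceeds it by a factor between $8$ and $12$, and that of the truncated Gaussian estimator is infinite.

Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:estimator} defines the estimator and Section~\ref{sec:upper} states its guarantees. Lower bounds and the minimax constant are in Section~\ref{sec:lower}, and Section~\ref{sec:discussion} discusses what remains open. Proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\tP = 1 - \Phi$.

\section{Previous work}\label{sec:previous}

Three lines of research bear on the problem.

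\subsection{Empirical Bayes and compound decisions}

A posterior mean needs no adjustment for selection, provided the prior is right \citep{Dawid}. \citet{Efron} therefore proposed to correct selection bias by estimating Tweedie's formula. With fixed means, the target of such methods is
\begin{equation}\label{eq:tweedie}
\mu_i^* = Y_i + \psi(Y_i), \qquad \psi = \frac{F'}{F}, \qquad F(y) = \sum_{i=1}^n \phi(y - \mu_i).
\end{equation}
\citet{BG} estimate $\psi$ with a kernel and \citet{JZ} by nonparametric maximum likelihood. \citet{IK} study a nonparametric Bayes approach. The guarantees in this literature concern the whole vector. The minimax total regret there is of order at least $(\log n/\log\log n)^2$, even for bounded priors \citep{PW}; see \citet[Section 2.4]{KPT} for the current upper bounds. When $K$ is a power of $\log n$ and $B = O(\log n)$, the total regret over the winners allowed by \eqref{eq:intro2} is of smaller order than this. It cannot be obtained by restricting a bound for the whole vector.

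The closeness of \eqref{eq:tweedie} to the best equivariant rule has also been studied for the whole vector, by \citet{HR}, \citet{GR} and \citet{HNW}. \citet{Weinstein} describes the equivariant oracle in problems with selection.

\subsection{Classical estimation of a selected mean}

Much of the older literature treats $K = 1$; \citet{FG} give a summary. \citet{SSC} showed that the largest observation is not minimax for its own mean when $n \geq 3$. \citet{Hwang} showed that a linear empirical Bayes estimator improves on the raw one in Bayes risk under Gaussian priors, and \citet{Bolotskikh} studies admissibility and a generalized Bayes estimator. \citet{SS} subtract from each order statistic a bootstrap estimate of its bias. Their oracle, which subtracts the true bias, is the one used by \citet{RTT}.

\subsection{Conditioning on the selection}

Following \citet{Lee}, \citet{RTT} observe that the winners are conditionally truncated Gaussian variables, and maximize the conditional likelihood. Building on \citet{ABDJ}, they bound the risk over the whole vector, on sparse parameter spaces, when selection is by the procedure of \citet{BH}. Conditional procedures can be unstable near the threshold; \citet{HT} prove a result of this kind for intervals.

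\medskip

We are not aware of an earlier estimator satisfying \eqref{eq:intro2}, with or without \eqref{eq:intro1}, or of an earlier determination of the minimax risk for $R_K$. Our construction uses Tweedie's formula to obtain accuracy and the truncated Gaussian law to obtain strict domination.

\section{Selection bias correction by a tapered local Tweedie formula}\label{sec:estimator}

The estimator depends on one absolute constant $a$, which is taken sufficiently large. Put
\[
M = \lceil 2 + \log n + |Y|_{(1)} \rceil.
\]
We treat the first three ranks separately and divide the rest into blocks. For $\kappa = 4, 8, 16, \dots$, block $\kappa$ consists of the ranks $k$ with $\max(3, \kappa/2) < k \leq \min(\kappa, n)$. For this block we set
\[
L = \lceil a\log(\kappa M)\rceil, \qquad A = ML^{14}, \qquad t = |Y|_{(\kappa+1)}.
\]

\subsection{Estimating the correction near the threshold}

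Just beyond the threshold $t$, the function $F$ can change by a constant factor over a distance of $1/\sqrt{\log n}$. Well beyond it, a component that steep must be negligible, since it would otherwise have put more than $\kappa$ observations beyond $t$. We therefore use a resolution that coarsens with the distance from the threshold.

A \emph{cell} is a maximal dyadic interval $I = [x, x+w)$ satisfying
\begin{equation}\label{eq:cell}
Lw \leq \min\left\{1,\ \max\left(\dist(I, [-t,t]),\ M^{-1/2}\right)\right\}.
\end{equation}
The cells partition the real line. On a cell we use the coordinate $u = (y-x)/w$, and write $u_i = (Y_i - x)/w$. Let $p_0, p_1, \dots$ be the orthonormal Legendre polynomials on $[0,1]$. If $I$ contains at least $L^{10}$ observations, define
\[
\hat f(u) = \sum_{j=0}^{L} p_j(u) \sum_{i: Y_i \in I} p_j(u_i), \qquad \hat\psi(y) = \frac{1}{w}\cdot\frac{\hat f'(u)}{\hat f(u)},
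\]
where the last ratio is clipped to $[-12, 12]$, and is $0$ if its denominator vanishes. On all other cells put $\hat\psi = 0$.

\subsection{Switching the correction on}

An estimated correction does harm where the true correction is close to zero. We begin each block with a very small weight on $\hat\psi$ and raise the weight as the estimated benefit accumulates. For a rank $k$ in block $\kappa$, let $G_k$ be the sum of $\hat\psi(Y_{r(j)})^2$ over the ranks $j \leq k$ in that block, and set
\begin{equation}\label{eq:taper}
\gamma_k = \min\left\{1,\ \exp\left(\frac{G_k}{18A} - L\right)\right\}, \qquad \hat\mu_{r(k)} = Y_{r(k)} + \gamma_k\,\hat\psi(Y_{r(k)}).
\end{equation}
Similar weights are used in online learning to keep the regret to one baseline very small \citep{EKMW}. Here the losses are never observed, and $G_k$ takes their place.

\subsection{The first three ranks}

Let $X_k = |Y|_{(k)} - |Y|_{(4)}$. We apply James--Stein shrinkage to these excesses:
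\begin{equation}\label{eq:js}
\hat\mu_{r(k)} = Y_{r(k)} - \sign(Y_{r(k)})\,\frac{X_k}{X_1^2 + X_2^2 + X_3^2}, \qquad k = 1, 2, 3.
\end{equation}
The gain from \eqref{eq:js} may be small, but it exceeds the expected harm from all the blocks together.

\section{Upper bounds on the risk after selection}\label{sec:upper}

\begin{theorem}\label{theo:main}
If $a$ is a sufficiently large absolute constant, the following hold for every $n \geq 3$ and $\mu \in \mathbb{R}^n$.
\begin{enumerate}[(a)]
\item Domination:
\[
E_\mu \max_{3 \leq K \leq n}\left[\SSE_K(\hat\mu) - \SSE_K(Y)\right] \leq -\frac{c}{M_\mu^2}.
\]
\item Comparison with Tweedie's formula:
\[
E_\mu \max_{1 \leq K \leq n} \frac{\left[\SSE_K(\hat\mu) - \SSE_K(\mu^*)\right]_+}{\log^{16}(KM_\mu)} \leq CM_\mu.
\]
\item Comparison with all equivariant estimators: \eqref{eq:intro2} holds for $1 \leq K \leq n$.
\end{enumerate}
\end{theorem}

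In (a) and (b) the maximum is inside the expectation. These parts therefore cover a number of winners $\hat K$ chosen by the Benjamini--Hochberg procedure, by inspecting a plot, or by an adversary who knows $\mu$. If $\hat K \geq 3$, the expected total squared error on the reported list is below that of the raw estimates. If $\hat K \geq 1$, the mean squared error on the list exceeds that of $\mu^*$ by at most $WM_\mu\log^{16}(\hat KM_\mu)/\hat K$, where $W \geq 0$ and $EW \leq C$. This is a frequentist version of the immunity of Bayes rules to selection. Taking $K = n$ in (a) shows that $\hat\mu$ is also minimax in the classical sense.

The theorem rests on three lemmas. Write
\[
\psi_i = \psi(Y_i), \qquad \hat\psi_i = \hat\psi(Y_i), \qquad D_i = \hat\psi_i - \psi_i, \qquad \epsilon_i = \mu_i^* - \mu_i = Z_i + \psi_i,
\]
and call a set of the form $\{r(k): k_1 \leq k \leq k_2\}$ a \emph{run}. The first lemma controls the realized errors on all runs at once.

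\begin{lemma}\label{lemma:runs}
Fix integers $\kappa \geq 1$ and $m \geq 2 + \log n$, and construct $L$, $A$ and $\hat\psi$ with $m$ in place of $M$. There is an event $\Omega(\kappa, m)$ of probability at least $1 - e^{-L/2}$ on which the following holds. If $|Y|_{(1)} \leq m$, then every run $J$ among the first $\kappa$ ranks satisfies
\begin{equation}\label{eq:runs}
\sum_{J} D_i^2 \leq A, \qquad \Big|\sum_{J} D_i\epsilon_i\Big| \leq A, \qquad \Big|\sum_{J} \psi_i\epsilon_i\Big| \leq \frac{1}{16}\sum_{J}\psi_i^2 + A.
\end{equation}
\end{lemma}

The second lemma is deterministic. It says that the weights \eqref{eq:taper} reduce the possible harm from order $A$ to order $Ae^{-L}$, at the cost of a factor $L$ in the regret.

\begin{lemma}\label{lemma:taper}
Suppose that \eqref{eq:runs} holds for every run in a block. Then every run $J$ in the block that starts at its first rank satisfies
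\[
\sum_J (\hat\mu_i - \mu_i)^2 \leq \min\Big\{\sum_J Z_i^2 + 6Ae^{-L},\ \ \sum_J \epsilon_i^2 + 64AL\Big\}.
\]
\end{lemma}

The third lemma shows that no equivariant procedure does much better than Tweedie's formula among the winners.

\begin{lemma}\label{lemma:equivariant}
For all $\mu$ and $K$, we have $R_K(\mu^*, \mu) \leq R_K^*(\mu) + CM_\mu\log^3(KM_\mu)/K$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:runs}--\ref{app:equivariant}, and the theorem in Appendix~\ref{app:main}.

\section{Lower bounds and worst case risk}\label{sec:lower}

Let $\Theta_n = \{\mu : \max_i|\mu_i| \leq 2\log n\}$. This set imposes no sparsity and allows signals far beyond the universal threshold $\sqrt{2\log n}$.

\subsection{The number of winners needed}

\begin{theorem}\label{theo:regret}
For all $n \geq 3$ and $1 \leq K \leq n$,
\[
c\,\frac{\log(en/K)}{K} \ \leq\ \inf_\delta \sup_{\mu \in \Theta_n}\left[R_K(\delta, \mu) - R_K^*(\mu)\right] \ \leq\ C\,\frac{\log n \cdot \log^{16}(eK\log n)}{K},
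\]
where the infimum is over all estimators. The upper bound is attained by $\hat\mu$.
\end{theorem}

Since $\log n \leq \log(en/K)\log(eK)$, the two sides differ only by powers of $\log K$ and $\log\log n$. The excess risk of $\hat\mu$ tends to zero uniformly on $\Theta_n$ once $K$ is of larger order than $\log n\,(\log\log n)^{16}$. No estimator achieves this when $K = O(\log n)$. The lower bound applies to estimators designed for one value of $K$ and under no obligation to dominate. So domination and adaptation to $K$ cost at most these logarithmic factors. The proof is in Appendix~\ref{app:regret}.

\subsection{The exact minimax risk}

A winner whose mean lies far below the threshold exceeds the threshold by an approximately exponential amount. The rate of that exponential is the distance from the mean to the threshold, which is essentially the bias to be removed. This suggests the constant
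\[
\rho = \inf_d \sup_{0 < \lambda \leq 1} Q(\lambda, d), \qquad Q(\lambda, d) = \int_0^\infty (d(x) - \lambda)^2\,\lambda e^{-\lambda x}\,dx.
\]

\begin{theorem}\label{theo:minimax}
If $K \to \infty$ and $n/K \to \infty$, then
\[
\inf_\delta \sup_{\mu \in \mathbb{R}^n} R_K(\delta, \mu) = (2\rho + o(1))\log(n/K).
\]
The same holds with $\Theta_n$ in place of $\mathbb{R}^n$, and the value is attained by an equivariant estimator. Moreover $1/12 < \rho \leq 1/8$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. It follows that $R_K^*(\mu) \leq (2\rho + o(1))\log(n/K)$ uniformly in $\mu$. Combining this with \eqref{eq:intro2}, separately for $K \leq \sqrt n$ and $K > \sqrt n$, gives the following.

\begin{corollary}
If $n/K \to \infty$ and $K/(\log\log n)^{16} \to \infty$, then $\hat\mu$ is asymptotically minimax over $\Theta_n$, with the exact constant.
\end{corollary}

For comparison, the truncated Gaussian estimator of \citet{RTT} has $\sup_{\mu \in \mathbb{R}^n} R_K = \infty$ whenever $K < n$. To see this, let all the means equal $b$, and let $b \to \infty$ with $Z$ fixed. Write $Z_{(k)}$ for the $k$th largest $Z_i$ and $X = Z_{(K)} - Z_{(K+1)}$. If the estimate at rank $K$ is written as $|Y|_{(K+1)} + \theta$, its likelihood equation converges to
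\[
X = \theta + \phi(\theta)/\Phi(\theta).
\]
The equations are strictly monotone in $\theta$, so their roots converge. The limiting root is asymptotic to $-1/X$ as $X \to 0$, and $X$ has positive density at zero. The limiting error $\theta + Z_{(K+1)}$ thus has infinite second moment, and Fatou's lemma gives the claim.

\section{Discussion}\label{sec:discussion}

We have shown that the winner's curse can be corrected almost as well as by an oracle, without assuming a prior, without fixing the number of winners in advance, and without an increase in risk at any mean vector once three or more winners are reported. The price of not knowing the signal sizes is, up to smaller logarithms, a total squared error of order $\log n$. This is the order of the error that the raw estimator makes on a single null winner.

Several questions remain. We have not determined the right power of $\log K$ in Theorem~\ref{theo:regret}, or the best dependence on $B$ outside $\Theta_n$. We make no domination claim for $K = 1$ or $2$, and the proofs use independence and a known variance. Finally, although $\hat\mu$ is explicit, its constants were chosen to shorten the proofs and are far too conservative for samples of practical size. Lemma~\ref{lemma:taper} applies to any estimate of $\psi$ that satisfies \eqref{eq:runs}, so it would be useful to establish those inequalities for the maximum likelihood estimator of \citet{JZ}.

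\appendix

\section{Proof of Lemma~\ref{lemma:runs}}\label{app:runs}

In this appendix $L = \lceil a\log(\kappa m)\rceil$, and the constants $c, C$ do not depend on $a$. Since $\kappa m \geq 4$, a large $a$ makes $L$ as large as we wish, and makes any fixed polynomial in $\kappa, m, L$ smaller than $e^{L/4}$. We use this without further comment.

We first record some deterministic facts. Let $\Lambda(U) = \int_U F$ be the expected number of observations in $U$. Let $\mathcal{D}$ be the family of dyadic intervals that meet $[-m, m]$ and have width between $1/(2L\sqrt m)$ and $1/L$. Then $|\mathcal{D}| \leq Cm^{3/2}L$, and $\mathcal{D}$ contains every cell that meets $[-m,m]$, whatever the threshold.

For $I = [x, x+w) \in \mathcal{D}$, put $I^+ = \{y : \dist(y, I) < Lw\}$. Call $I$ \emph{tame} if both of the following hold:
\begin{itemize}
\item either $Lw \leq m^{-1/2}$ or $\Lambda(I^+) \leq 8(\kappa + L)$;
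\item one of the two neighbours $I' = I \pm w$ has $\Lambda(I') \leq 8(\kappa + L)$.
\end{itemize}
Call an index $i$ \emph{near} if $\dist(\mu_i, I) \leq 10/w$, and \emph{far} otherwise. Define
\[
f(u) = w\sum_{i \text{ near}} \phi(x + wu - \mu_i), \qquad \nu = \int_0^1 f, \qquad s = f'/f.
\]
Each term of $f$ is a positive multiple of $\exp(-\alpha u - w^2u^2/2)$, with $|\alpha + w^2u| \leq 11$ on $[0,1]$. Hence, when $\nu > 0$,
\begin{equation}\label{eq:f}
c\nu \leq f \leq C\nu \text{ on } [-1,2], \qquad |s| \leq 11 \text{ on } [0,1], \qquad |f(u)| \leq C\nu \text{ for complex } |u| \leq 20.
\end{equation}

\begin{lemma}\label{lemma:cells}
\begin{enumerate}[(i)]
\item For any threshold $t \geq 0$, the cells that meet $\{t < |y| \leq m\}$ satisfy $\sum w^{-2} \leq CmL^3$.
\item If $I$ is tame, then $\nu \leq C(\kappa + L)$ and, for $y \in I$,
\begin{equation}\label{eq:far}
\sum_{i \text{ far}} (1 + |y - \mu_i|)\,\phi(y - \mu_i) \leq e^{-3L}, \qquad |w\psi(y) - s(u)| \leq Ce^{-3L}/\nu.
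\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h(y) = \min\{1, \max(|y| - t, m^{-1/2})\}$. The dyadic parent of a cell $I$ violates \eqref{eq:cell}, so $2Lw \geq h(y) - 2w$ for $y \in I$. Thus $w \geq h(y)/(4L)$ and $w^{-2} \leq (4L)^3\int_I h^{-3}$. The cells in question lie in $\{t - m^{-1/2} \leq |y| \leq m+1\}$, and the integral of $h^{-3}$ over this set is at most $Cm$.

(ii) By \eqref{eq:f}, $c\nu \leq \Lambda(I')$ for either neighbour, which bounds $\nu$. Let $i$ be far and $z = \dist(\mu_i, I) > 10/w$. Its term in \eqref{eq:far} is at most $2z\phi(z)$.

If $Lw \leq m^{-1/2}$, then $z > 10L\sqrt m$. The sum is then at most $ne^{-25L^2m} \leq e^{-3L}$, because $n \leq e^m$.

Otherwise, consider the part of $I^+$ on the side of $\mu_i$ whose distance from $I$ exceeds $Lw/2$. As $Lw \leq 1$,
\[
P(Y_i \in I^+) \geq \tfrac12 Lw\,\phi(z - Lw/2) \geq cLw\,\phi(z)\,e^{zLw/2}.
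\]
Also $ze^{-zLw/2} \leq 10e^{-5L}/w$ and $1/(Lw^2) \leq Lm$. Therefore $2z\phi(z) \leq CLm\,e^{-5L}P(Y_i \in I^+)$. Summing over $i$ and using $\Lambda(I^+) \leq 8(\kappa+L)$ proves the first bound in \eqref{eq:far}.

Finally, $w\psi = (f' + g')/(f + g)$, where $g \geq 0$ is the analogue of $f$ for the far indices. We have just shown that $g, |g'| \leq e^{-3L}$, so the second bound follows from \eqref{eq:f}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:runs}]
\emph{Step 1: the event.} We first require, for every $I \in \mathcal{D}$ and $U \in \{I^+, I-w, I+w\}$ with $\Lambda(U) > 8(\kappa+L)$, that $U$ contain more than $\kappa$ observations. By Chernoff's bound each such requirement fails with probability at most $e^{-L}$.

Next take a tame $I \in \mathcal{D}$. We require that it contain no observation with a far index, and no observation at all if $\nu < e^{-L}$. By \eqref{eq:far} this fails with probability at most $2e^{-L}$.

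Suppose now that $I$ is tame and $\nu \geq e^{-L}$. For an interval $U \subset [0,1)$, write $\sum_U$ for a sum over the near indices with $u_i \in U$. Let $N$ be the number of near indices with $Y_i \in I$, and for these put $e_i = wZ_i + s(u_i)$. Then $|e_i| \leq 22$, and for any bounded function $h$,
\begin{equation}\label{eq:centred}
E\sum\nolimits_U h(u_i)\,e_i = \int_U h\,(-f' + sf) = 0.
\end{equation}
We require, for all $0 \leq j \leq L$ and all intervals $U$,
\begin{align}
N &\leq 2\nu + CL, \label{eq:c1}\\
\Big|\sum\nolimits_{[0,1)} p_j(u_i) - \int_0^1 p_jf\Big| &\leq C(\sqrt{\nu L} + L^{3/2}), \label{eq:c2}\\
\Big|\sum\nolimits_U e_i\Big| &\leq C(\sqrt{\nu L} + L), \label{eq:c3}\\
\Big|\sum\nolimits_U s(u_i)e_i\Big| &\leq \frac{1}{16}\sum\nolimits_U s(u_i)^2 + CL. \label{eq:c4}
\end{align}
For fixed $j$ and $U$ these concern sums of independent variables, and by Bernstein's inequality each fails with probability at most $2e^{-L}$. For \eqref{eq:c2} use $|p_j| \leq \sqrt{2j+1}$ and $\int p_j^2f \leq C\nu$. For \eqref{eq:c4} put $V = \int_U s^2f$. By \eqref{eq:centred}, the sum $\sum_U(\pm s(u_i)e_i - s(u_i)^2/16)$ has mean $-V/16$. Its terms are bounded and its variance is at most $CV$. So with the stated probability it is at most $-V/16 + C\sqrt{VL} + CL \leq CL$.

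To cover all $U$, divide $[0,1)$ into at most $\nu + 1$ pieces with $\int f \leq 1$ on each. Require that each piece contain at most $CL$ points, and that \eqref{eq:c3} and \eqref{eq:c4} hold for all unions of consecutive pieces. As the terms are bounded, both then hold for all $U$ with a larger $C$.

In total there are at most $C|\mathcal{D}|(\kappa + L)^2$ requirements. Their intersection $\Omega(\kappa, m)$ has probability at least $1 - e^{-L/2}$. From now on we work on this event and assume $|Y|_{(1)} \leq m$.

\emph{Step 2: the cells in use are tame.} Let $I$ be a cell containing one of the top $\kappa$ observations. Then $I \in \mathcal{D}$. Its neighbour on the side away from zero misses $[-t,t]$. If $Lw > m^{-1/2}$, then $I^+$ also misses $[-t,t]$, by \eqref{eq:cell}. A set that misses $[-t,t]$ contains at most $\kappa$ observations. So $I$ is tame by the first requirement. Since it contains an observation, $\nu \geq e^{-L}$, and all its observations have near indices.

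\emph{Step 3: the error in one cell.} Put $q(u) = w\hat\psi(y) - s(u)$. We claim that for all intervals $U$,
\begin{equation}\label{eq:onecell}
\sum\nolimits_U q(u_i)^2 \leq CL^{10}, \qquad \Big|\sum\nolimits_U q(u_i)e_i\Big| \leq CL^{10}.
\end{equation}
If $N < L^{10}$ this holds because the terms are bounded. Otherwise \eqref{eq:c1} gives $4\nu \geq N \geq L^{10}$. Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $L$. By \eqref{eq:f} and Cauchy's estimates, $f - T$ and its first two derivatives are at most $C\nu 10^{-L} \leq 1$ in absolute value on $[0,1]$. By \eqref{eq:c2}, each Legendre coefficient of $\hat f - T$ is then at most $C\sqrt{\nu L}$ in absolute value, so $\|\hat f - T\|_\infty \leq CL^2\sqrt\nu$.

Markov's inequality states that $\|P'\|_\infty \leq 2L^2\|P\|_\infty$ on $[0,1]$ for polynomials of degree at most $L$. It gives
\[
\|\hat f^{(j)} - f^{(j)}\|_\infty \leq CL^{2+2j}\sqrt\nu, \qquad j = 0, 1, 2.
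\]
Since $f \geq c\nu$ and $\sqrt\nu \geq L^5/2$, we have $\hat f \geq f/2$, the clipping is inactive, and
\[
\|q\|_\infty \leq CL^4/\sqrt\nu, \qquad \|q'\|_\infty \leq CL^6/\sqrt\nu.
\]
The first sum in \eqref{eq:onecell} is therefore at most $CL^8$. By summation by parts and \eqref{eq:c3}, the second is at most $C(\|q\|_\infty + \|q'\|_\infty)\sqrt{\nu L} \leq CL^7$. This proves the claim.

\emph{Step 4: summing over cells.} By \eqref{eq:far} and \eqref{eq:c1}, the sum of $|w\psi_i - s(u_i)|$ over the cell is at most $Ce^{-3L}N/\nu \leq 1$. We may therefore replace $s(u_i)$, $e_i$ and $q(u_i)$ by $w\psi_i$, $w\epsilon_i$ and $wD_i$ in \eqref{eq:c4} and \eqref{eq:onecell}, at an additive cost of $C$. No cell has $0$ in its interior, so a run meets each cell in the observations of a subinterval. Divide by $w^2$, sum over the cells, and apply Lemma~\ref{lemma:cells}(i). This yields \eqref{eq:runs} with $CmL^{13}$ in place of $A$, and $CmL^{13} \leq A$.
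\end{proof}

\section{Proof of Lemma~\ref{lemma:taper}}\label{app:taper}

Index the observations of the block by their ranks. The change in loss from applying the full correction is
\[
\ell_k = (Z_k + \hat\psi_k)^2 - Z_k^2 = D_k^2 - \psi_k^2 + 2\psi_k\epsilon_k + 2D_k\epsilon_k.
\]
On any run, \eqref{eq:runs} gives $-\frac98\sum\psi_k^2 - 4A \leq \sum\ell_k \leq -\frac78\sum\psi_k^2 + 5A$. Using $\hat\psi_k^2 \leq 2\psi_k^2 + 2D_k^2$ and $\psi_k^2 \leq 2\hat\psi_k^2 + 2D_k^2$, we obtain
\begin{equation}\label{eq:ell}
-3\sum\hat\psi_k^2 - 7A \ \leq\ \sum\ell_k \ \leq\ -\frac13\sum\hat\psi_k^2 + 6A.
\end{equation}
By convexity, the loss of $\hat\mu$ at rank $k$ is at most $Z_k^2 + \gamma_k\ell_k$.

Let $K$ be the last rank of $J$. The weights are nondecreasing, so each nonempty set $\{k \in J: \gamma_k > v\}$ is a run. Integrating the upper bound in \eqref{eq:ell} over $0 < v < \gamma_K$ gives
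\[
\sum_J \gamma_k\ell_k \leq -\frac13\sum_J\gamma_k\hat\psi_k^2 + 6A\gamma_K.
\]
Take the weight before the first rank to be $e^{-L}$. By \eqref{eq:taper}, $\gamma_{k-1} \geq \gamma_k\exp(-\hat\psi_k^2/(18A))$, and hence $\gamma_k\hat\psi_k^2 \geq 18A(\gamma_k - \gamma_{k-1})$. Summing, $\sum_J\gamma_k\hat\psi_k^2 \geq 18A(\gamma_K - e^{-L})$. Thus $\sum_J\gamma_k\ell_k \leq 6Ae^{-L}$, which is the first claim.

For the second, write $Z_k^2 + \gamma_k\ell_k = (\epsilon_k + D_k)^2 - (1-\gamma_k)\ell_k$. By \eqref{eq:runs}, $\sum_J(\epsilon_k + D_k)^2 \leq \sum_J\epsilon_k^2 + 3A$. For $0 < v < 1$, the set $\{k \in J: \gamma_k < v\}$ is empty or is an initial run with $\sum\hat\psi_k^2 < 18AL$. Integrating the lower bound in \eqref{eq:ell} over $v$ gives $-\sum_J(1-\gamma_k)\ell_k \leq 54AL + 7A$. The total excess is at most $64AL$. \qed

\section{Proof of Lemma~\ref{lemma:equivariant}}\label{app:equivariant}

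We need a bound for shuffled samples with comparable densities. It is of the type proved by \citet{GR}. We give a short proof by the cloning argument of \citet{FMT}.

\begin{lemma}\label{lemma:shuffle}
Let $f_1, \dots, f_N$ be densities on $[0,1]$ with values in $[c, C]$, and let $b_1, \dots, b_N$ be functions bounded by $C$. Let $\sigma$ be a uniform random permutation and, given $\sigma$, draw $u_j \sim f_{\sigma(j)}$ independently. Put $\bar b = \sum b_if_i/\sum f_i$. Then
\[
E\left(E[\,b_{\sigma(1)}(u_1) \mid u_1, \dots, u_N] - \bar b(u_1)\right)^2 \leq C'/N,
\]
where $C'$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
Assume $N \geq 2$. Let $P_i$ be the density of $(u_2, \dots, u_N)$ given $\sigma(1) = i$, and let $\bar P$ be the average of the $P_i$. These densities are within a constant factor of one another. The difference in the statement equals
\[
\frac{\sum_i (b_i - \bar b)(u_1)\,f_i(u_1)\,(P_i - \bar P)}{\sum_i f_i(u_1)\,P_i},
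\]
and the joint density of the sample is at most $C\bar P$. The mean square is therefore at most a constant times $\max_{i \neq j}\Delta(P_i, P_j)$, where $\Delta(P, P') = \int (P - P')^2/(P + P')$.

Fix $i \neq j$ and let $\beta = c/C$. Every other $f_l$ is a mixture that gives weight $\beta$ to $(f_i + f_j)/2$. Let $H \sim \mathrm{Bin}(N-2, \beta)$ be the number of draws that use this component, and condition on which draws they are. Among these draws and the one remaining draw, the number taken from $f_i$ is $\mathrm{Bin}(H, \frac12)$ under $P_i$ and $1 + \mathrm{Bin}(H, \frac12)$ under $P_j$. Given this number, the shuffled sample has the same law in both cases.

The two binomial laws have average $\mathrm{Bin}(H+1, \frac12)$. At the value $k$, the ratio of their difference to their sum is $\pm(2k - H - 1)/(H+1)$. Their divergence $\Delta$ is thus $2/(H+1)$. As $\Delta$ is an $f$-divergence, data processing gives $\Delta(P_i, P_j) \leq 2E(H+1)^{-1} \leq 2/(\beta(N-1))$.
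\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:equivariant}]
Use the notation of Appendix~\ref{app:runs} with $\kappa = K$ and $m = \lceil 3M_\mu\rceil$. Choose the nonrandom threshold $t_0$ with $\Lambda(\{|y| > t_0\}) = 8(K+L)$, or $t_0 = 0$ if $n \leq 8(K+L)$. Let $\mathcal{P}$ be the set of cells for this threshold that meet $\{t_0 < |y| \leq m\}$. As in Step 2 above, all of them are tame.

Generate independent $Y_i' \sim N(\mu_i, 1)$ and an independent uniform permutation $\sigma$. Observe $Y_j = Y'_{\sigma(j)}$, with target $\mu_{\sigma(j)}$. This does not change the risk of any equivariant estimator, including $\mu^*$. For $I \in \mathcal{P}$ let $S_I$ be the set of near indices $i$ with $Y_i' \in I$. Let $\tilde\mu_j$ be the conditional mean of $\mu_{\sigma(j)}$ given $Y$ and all the sets $S_I$ and $\sigma^{-1}(S_I)$. The selection and all estimators are measurable with respect to this information, so
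\begin{equation}\label{eq:projection}
K\left[R_K(\mu^*, \mu) - R_K^*(\mu)\right] \leq E\sum_{k \leq K}(\mu^*_{r(k)} - \tilde\mu_{r(k)})^2.
\end{equation}
Every term is at most $4B^2$.

The top $K$ positions all belong to $\bigcup_I\sigma^{-1}(S_I)$ unless one of three things happens: fewer than $K$ observations exceed $t_0$ in absolute value, a cell of $\mathcal{P}$ receives a far index, or $|Y|_{(1)} > m$. Together these have probability at most $2e^{-L} + 2ne^{-2M_\mu^2}$. Since $K \leq n \leq e^{M_\mu}$, they contribute at most $C$ to \eqref{eq:projection}. By Lemma~\ref{lemma:cells}(i), it remains to show that for each $I \in \mathcal{P}$,
\begin{equation}\label{eq:percell}
E\sum_{j \in \sigma^{-1}(S_I)} w^2(\mu_j^* - \tilde\mu_j)^2 \leq C.
\end{equation}

If $\nu < e^{-L}$, the left side is at most $4B^2\nu \leq C$. Otherwise write $S = S_I$ and $N = |S|$. Let $f_i$ be the density of the rescaled $Y_i'$ given $Y_i' \in I$, and put $s_S = \sum_S f_i'/\sum_S f_i$. We pass from $w(\mu_j^* - Y_j) = w\psi(Y_j)$ to $w(\tilde\mu_j - Y_j)$ in three steps.

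First, by \eqref{eq:far}, replacing $w\psi$ by $s$ costs an expected sum of squares of at most $C\nu(e^{-3L}/\nu)^2 \leq C$.

Second, for fixed $u$ the sum $T(u) = \sum_{i \in S}(f_i' - sf_i)(u)$ has mean zero and variance at most $C\nu$, and $|s_S - s| \leq C\min(1, |T|/N)$. So replacing $s$ by $s_S$ costs at most
\[
C\,E\Big[N\int_0^1(s_S - s)^2\Big] \leq C\nu\,P(N < \nu/2) + \frac{C}{\nu}\int_0^1 ET^2 \leq C,
\]
by Chebyshev's inequality.

Third, given all the sets, the observations and labels in $\sigma^{-1}(S)$ are independent of the rest and follow the model of Lemma~\ref{lemma:shuffle}. Take $b_i = f_i'/f_i = w(\mu_i - y)$, so that $\bar b = s_S$. Replacing $s_S(u_j)$ by $w(\tilde\mu_j - Y_j)$ then costs at most $N \cdot C/N$. This proves \eqref{eq:percell}.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

Let $\zeta = \max_i|Z_i|$. Then $\zeta \leq M + B$ and $M \leq 1 + M_\mu + \zeta$. In particular, every moment of $M/M_\mu$ is bounded uniformly in $n$ and $\mu$. Until $a$ is fixed below, constants do not depend on it.

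\emph{The first three ranks.} Condition on the set of the top three indices, their signs, and the other observations. As in \citet{RTT}, the excesses $X_i = |Y_i| - |Y|_{(4)}$ are then independent $N(\theta_i, 1)$ variables truncated to $(0,\infty)$, where $X_i - \theta_i = \sign(Y_i)Z_i$. The function $h_i = X_i/\|X\|^2$ vanishes at $X_i = 0$. So the integration by parts of \citet{Stein} has no boundary term, and $E(X_i - \theta_i)h_i = E\,\partial_ih_i$. All terms are integrable, because $\|x\|^{-2}$ is locally integrable in $\mathbb{R}^3$. Since $\sum\partial_ih_i = \sum h_i^2 = \|X\|^{-2}$,
\begin{equation}\label{eq:gain}
E\left[\SSE_3(\hat\mu) - \SSE_3(Y)\right] = -E\|X\|^{-2} \leq -\frac{1}{3EM^2} \leq -\frac{c_0}{M_\mu^2}
\end{equation}
for an absolute $c_0 > 0$.

\emph{The blocks.} On $\Omega(\kappa, M)$, Lemma~\ref{lemma:taper} applies to block $\kappa$. Off this event we still have $|\hat\psi| \leq 24L\sqrt M$, so the total loss in the block is at most $C\kappa L^2(M+B)^2$. Define
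\[
\xi = \sum_\kappa\left[6Ae^{-L} + C\kappa L^2(M+B)^2\,1\{\Omega(\kappa, M)\text{ fails}\}\right],
\]
where $L$ and $A$ depend on $\kappa$ and $M$. Summing over the blocks that meet the first $K$ ranks gives, for all $K$ at once,
\begin{align}
\SSE_K(\hat\mu) - \SSE_K(Y) &\leq \SSE_3(\hat\mu) - \SSE_3(Y) + \xi \qquad (K \geq 3), \label{eq:path1}\\
\SSE_K(\hat\mu) - \SSE_K(\mu^*) &\leq \SSE_3(\hat\mu) + \xi + \sum_{\kappa < 2K} 64ML^{15}. \label{eq:path2}
\end{align}

By Lemma~\ref{lemma:runs} and the Cauchy--Schwarz inequality, the probability that $M = m$ and $\Omega(\kappa,m)$ fails is at most $P(M = m)^{1/2}e^{-L/4}$. Hence
\[
E\xi \leq C\sum_m P(M=m)^{1/2}(m+B)^2\sum_\kappa \kappa L^{14}e^{-L/4} \leq \eta(a)\sum_m P(M=m)^{1/2}\,\frac{(m+B)^2}{m^5},
\]
where $\eta(a) \to 0$ as $a \to \infty$. In the last sum, the terms with $m \geq M_\mu/3$ add up to at most $CM_\mu^{-2}$. The event $M < M_\mu/3$ requires both $B > 2M_\mu/3$ and $|Y|_{(1)} < B/3$. Looking at a coordinate with $|\mu_i| = B$ shows that it has probability at most $2e^{-cM_\mu^2}$. So the other terms also add up to at most $CM_\mu^{-2}$.

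Now fix $a$ so large that $E\xi \leq c_0/(2M_\mu^2)$. Part (a) follows from \eqref{eq:gain} and \eqref{eq:path1}.

For (b), the last sum in \eqref{eq:path2} is at most
\[
CM\log^{16}(KM) \leq CM(1 + M/M_\mu)^{16}\log^{16}(KM_\mu).
\]
Also $E\,\SSE_3(\hat\mu) \leq 3E\zeta^2 \leq C\log n$ by \eqref{eq:gain}. Divide \eqref{eq:path2} by $\log^{16}(KM_\mu) \geq 1$, maximize over $K$ and take expectations. Part (c) follows from (b) and Lemma~\ref{lemma:equivariant}. \qed

\section{Proof of Theorem~\ref{theo:regret}}\label{app:regret}

The upper bound is Theorem~\ref{theo:main}(c). For the lower bound we use a group of signals that produces a fixed share of the winners but is hidden by the nulls below the threshold. Its size can then be learned only to relative accuracy $K^{-1/2}$.

Define $t$ by $n\tP(t) = K/8$. Then $t > 1$ and $t^2 \asymp \log(en/K)$, where $\asymp$ means equality up to absolute constant factors. Put $\theta = 2t/3$, which is at most $2\log n$, and
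\[
\pi_0 = \tP(t)/\tP(t/3), \qquad \pi_1 = \pi_0(1 - b/\sqrt K),
\]
with $b \in (0, 1/2]$ to be chosen. The ratio $\pi_0$ decreases in $t$, so $\pi_0 < 1/2$. By Mills' ratio, $\pi_0 \asymp e^{-4t^2/9}$.

Under prior $j \in \{0,1\}$, let the $\mu_i$ be independent, equal to $\theta$ with probability $\pi_j$ and to $0$ otherwise. Let $g_j$ be the marginal density of $Y_i$ and $d_j(Y_i)$ the posterior mean. The rule $d_j$ is equivariant, so its risk is at least $R_K^*(\mu)$ at every $\mu$. Since the selection depends only on $Y$, every estimator satisfies
\begin{equation}\label{eq:twopoint}
\sup_{\Theta_n}\left[R_K(\delta,\mu) - R_K^*(\mu)\right] \geq \max_{j=0,1}\ \frac1K E_j\sum_{k \leq K}\left(\delta_{r(k)} - d_j(Y_{r(k)})\right)^2.
\end{equation}

\emph{The two priors are hard to distinguish.} Write $\phi_\theta = \phi(\cdot - \theta)$. We have $(\phi_\theta - \phi)^2 \leq \phi_\theta^2 + \phi^2$ and $g_0 \geq \max(\phi/2, \pi_0\phi_\theta)$. Also $\int_{-\infty}^t\phi_\theta^2/\phi = e^{4t^2/9}\tP(t/3)$. Splitting the integral of $\phi_\theta^2/g_0$ at $t$ gives
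\[
\int\frac{(g_1 - g_0)^2}{g_0} \leq \frac{b^2}{K}\left[2\pi_0^2 + 2\pi_0^2e^{4t^2/9}\tP(t/3) + \pi_0\tP(t/3)\right] \leq \frac{Cb^2\tP(t)}{K} \leq \frac{Cb^2}{n}.
\]
By Pinsker's inequality, the two laws of $Y$ are within $Cb$ in total variation.

\emph{The two Bayes rules differ on the winners.} On $U = (t, t + 1/t]$, the posterior odds $\pi_je^{\theta y - \theta^2/2}/(1-\pi_j)$ are bounded away from $0$ and $\infty$. The odds under prior $1$ are at most $1 - b/\sqrt K$ times those under prior $0$. So $|d_0 - d_1| \geq cbt/\sqrt K$ on $U$.

Under prior $0$, $P(Y_i \in U) \geq cK/n$ and $P(|Y_i| > t) \leq 4\tP(t) = K/(2n)$. Consider the event that at least $c_1K$ observations lie in $U$ and at most $K$ have $|Y_i| > t$. For suitable absolute $c_1, c_2 > 0$ it has probability at least $c_2$. For large $K$ this follows from Chebyshev's inequality. For bounded $K$, consider the event that one observation lies in $U$ and all the others lie in $[-t,t]$.

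On this event all the observations in $U$ are selected. The two sums in \eqref{eq:twopoint} then add up to at least $cb^2t^2$. Choose $b$ so that the total variation distance is at most $c_2/2$, and integrate over the event against the smaller of the two joint densities. This shows that \eqref{eq:twopoint} is at least $ct^2/K$. \qed

\section{Proof of Theorem~\ref{theo:minimax}}\label{app:minimax}

Put $\tau = \sqrt{2\log(n/K)}$, so that $\tau \to \infty$, and fix a small $\eta > 0$.

\emph{Upper bound.} Take a rule with values in $[0,1]$ and maximal risk at most $\rho + \eta$ in the exponential problem. Set it to zero for $x > x_0 = \eta^{-1/2}$, and call the result $d$. This adds at most $\lambda^2e^{-\lambda x_0} \leq \eta$ to the risk. By continuity at $\lambda = 1$, there is $\eta' \in (0,1)$ with $Q(\lambda, d) \leq \rho + 3\eta$ on $[0, 1+\eta']$, where $Q(0,d) = 0$.

Let $t = |Y|_{(K+1)}$. For selected $i$, put $X_i = |Y_i| - t$ and use the equivariant estimator
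\[
\delta_i = Y_i - \sign(Y_i)\,\tau\,d(\tau X_i).
\]
Condition on the selected set, its signs and the other observations. Then $X_i$ is $N(-\tau\lambda_i, 1)$ truncated to $(0,\infty)$, with $\lambda_i = (t - \sign(Y_i)\mu_i)/\tau$. Up to sign, the error is $X_i + \tau\lambda_i - \tau d(\tau X_i)$. Writing $\lambda^+ = \max(\lambda, 0)$, we have $E(X_i + \tau\lambda_i - \tau\lambda_i^+)^2 \leq 2$ for every value of $\lambda_i$.

The density of $\tau X_i$ is
\[
\frac{\phi(\tau\lambda_i)}{\tau\tP(\tau\lambda_i)}\exp\left(-\lambda_ix - \frac{x^2}{2\tau^2}\right).
\]
For $\lambda_i < 0$ it is at most $1/\tau$. For $\lambda_i \geq 0$ its first factor is within $1/\tau$ of $\lambda_i$. So it converges to $\lambda_i^+e^{-\lambda_i^+x}$, uniformly over $x \leq x_0$ and $\lambda_i \leq 2$. Because $d$ vanishes beyond $x_0$, the conditional mean squared error is $\tau^2(Q(\lambda_i^+, d) + o(1))$, uniformly over $\lambda_i \leq 1 + \eta'$.

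If $\lambda_i > 1 + \eta'$, then $|Z_i| > (1+\eta')\tau$ and the squared error is at most $Z_i^2$. The unconditional expected total from such indices is at most $nE[Z_1^2;\, |Z_1| > (1+\eta')\tau] = o(K)$. Hence $\sup_\mu R_K(\delta,\mu) \leq (\rho + 3\eta + o(1))\tau^2$.

\emph{Lower bound.} For a dominated family with a compact action space and a bounded loss that is continuous in the action, the minimax risk is the supremum of the Bayes risks of finitely supported priors \citep[Chapter 2]{LeCam}. So in the exponential problem there is a prior with weights $v_j$ on finitely many rates $\lambda_j$ and Bayes risk at least $\rho - \eta$. Multiplying all the rates by a constant multiplies the Bayes risk by its square, so we may assume $0 < \lambda_j < 1$.

Draw the $\mu_i$ independently, with
\[
P\big(\mu_i = \tau(1 - \lambda_j)\big) = \frac{(1-\eta)Kv_j}{n\tP(\tau\lambda_j)}
\]
and the remaining mass at $0$. These probabilities tend to zero, and $\mu \in \Theta_n$. Since $n\tP(\tau) = o(K)$, the expected number of observations with $|Y_i| > \tau$ is $(1 - \eta + o(1))K$. As $K \to \infty$, an observation $Y_i = y > \tau$ is selected with probability $1 - o(1)$, uniformly in $y$.

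The Bayes risk for $R_K$ is the expected average of the posterior variances of the selected means. Keep only the observations above $\tau$, discard the loss from the atom at $0$, and substitute $y = \tau + x/\tau$. The Bayes risk is then at least
\[
(1 - \eta - o(1))\,\tau^2\int_0^\infty \min_d\sum_j v_j(d - \lambda_j)^2\,\frac{\phi(\tau\lambda_j + x/\tau)}{\tau\tP(\tau\lambda_j)}\,dx.
\]
The last ratio tends to $\lambda_je^{-\lambda_jx}$. By Fatou's lemma, the lower limit of the integral is at least $\rho - \eta$. Letting $\eta \to 0$ in both bounds proves the asymptotic formula.

\emph{Bounds on $\rho$.} The uniform prior on $\{1/3, 1\}$ has Bayes risk
\[
\frac29\int_0^\infty\frac{e^{-x}}{1 + 3e^{-2x/3}}\,dx = \frac29\left(1 - \frac{\pi}{3\sqrt3}\right) > \frac{1}{12}.
\]
The rule $d(x) = \frac78e^{-x/4}$ has
\[
Q(\lambda,d) = \lambda^2 - \frac{7\lambda^2}{4\lambda+1} + \frac{49\lambda}{32(2\lambda+1)},
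\]
and $Q \leq 1/8$ is equivalent to $256\lambda^3(1-\lambda) + (28\lambda^2 - 25\lambda + 4) \geq 0$. The quadratic is positive for $\lambda \leq 1/28$ and for $\lambda \geq 3/4$. On $[1/2, 3/4]$ it exceeds $-2$, while the first term is at least $16$. On $[1/28, 1/2]$ the whole expression is at least $128\lambda^3 - 24\lambda + 4 = 4(4\lambda - 1)^2(2\lambda+1) \geq 0$. Hence $\rho \leq 1/8$. \qed

\end{document}
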